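# Functional Density Synchronization with Dependent Observations

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Quantile synchronization summarizes a sample of random densities by averaging their quantile functions. The limit theory of Zhang and Müller assumes that each of $n$ cohorts supplies $m\gg n$ independent observations. We allow unknown, cohort-specific serial dependence, with absolute regularity coefficients of order $l^{-a}$ at lag $l$, for any $a>0$. The cohort densities are bounded above and below on a common interval, and the mean quantile function has Hölder smoothness $s>2$. With $\rho_m=\max\{m^{-a/s},(m\log m)^{-1/2}\}$, we show that the minimax sup-norm risk for the synchronized distribution function is of exact order $n^{-1/2}+\rho_m^s$. If the cohort densities are also uniformly Hölder continuous, the risk for the synchronized density is of exact order $n^{-1/2}+\rho_m^{s-1}$. A bias-corrected estimator, tuned to the constants of the model, attains both rates. In either problem, the root-$n$ expansion available from fully observed densities can be achieved uniformly over the model if and only if the second term is $o(n^{-1/2})$. Gaussian limits and confidence bands follow. The order of the observations matters: for $n\le e^m$, every estimator based on within-cohort order statistics has worst-case risk at least of order $1/m$, even for 1-dependent cohorts.

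Key words: Absolute regularity; bias correction; density estimation; functional data analysis; hazard rate; minimax rate; quantile function; Wasserstein barycenter

## 1 Introduction

Many studies produce one distribution per subject or experimental unit. Examples are lifetimes in cohorts of animals, expression levels on microarrays (Bolstad et al., 2003), and readings from wearable monitors. Such distributions can be treated as functional data (Petersen and Müller, 2016). When their features are displaced from unit to unit, a natural summary is the distribution $F_0$ whose quantile function is the mean quantile function. It is the Wasserstein barycenter of the population (Agueh and Carlier, 2011).

Zhang and Müller (2011) studied this summary under the name quantile synchronization. For $n$ cohorts of about $m$ conditionally independent observations, with $m/n\to\infty$, they derived a Gaussian limit for $\sqrt n(\hat F_0-F_0)$. When $F_0$ has three continuous derivatives, they also obtained the sup-norm rate $n^{-1/3}$ for the density $f_\oplus=F_0'$.

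Later work includes a central limit theorem for warped point processes (Panaretos and Zemel, 2016), risk bounds in Wasserstein distance (Bigot et al., 2018), and density bands in Wasserstein regression (Petersen, Liu and Divani, 2021). Peng et al. (2026) treated small cohorts through binomial mixtures. The closest result is due to Bourarach, Heck and Patilea (2026). For independent observations from densities that are bounded below and have smoothness $s-1$, they showed that the minimax Wasserstein risk is of order
$$
n^{-1/2}+m^{-s}+\{m\log(2n)\}^{-s/2}. \tag{1}
$$
Their estimator uses exact formulas for the expected order statistics of an independent sample.

Independence is often implausible. The glucose readings of one patient form a time series, and the strength of their dependence varies between patients. This creates a specific difficulty. The bias of an empirical quantile function does not average out across cohorts, and it now depends on the unknown dynamics of each cohort. Related problems for panel data have been studied under mixing conditions by Dhaene and Jochmans (2015), Okui and Yanagi (2019), and Galvao, Gu and Volgushev (2020). We are not aware of matching upper and lower bounds for quantile synchronization under dependence.

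We provide such bounds when the mixing coefficients are $O(l^{-a})$, the cohort densities are bounded above and below, and the mean quantile function has smoothness $s>2$. The governing quantity is
$$
\rho_m=\max\{m^{-a/s},\,(m\log m)^{-1/2}\}. \tag{2}
$$
The optimal sup-norm rate for $F_0$ is $n^{-1/2}+\rho_m^s$. For uniformly Hölder cohort densities, the optimal rate for $f_\oplus$ is $n^{-1/2}+\rho_m^{s-1}$. For instance, when $s=3$ and $a>3/2$, the Gaussian limit for $F_0$ needs only $m\log m\gg n^{1/3}$, and a root-$n$ Gaussian limit for the density needs only $m\log m\gg n^{1/2}$.

The logarithmic term in (2) corresponds to the last term in (1), which is due to Bourarach et al. Our results show that rate (1) survives dependence when $a>s/2$ and $n$ is at most polynomial in $m$. For $a\le s/2$ a different obstruction takes over. For every $a$, errors of order $\rho_m^s$ persist even with infinitely many cohorts.

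Several of our tools are borrowed. Estimating the terms of a Taylor expansion from split samples is an established method of functional estimation (Nemirovski, 2000; Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026). Expansions of logarithmic order, together with moment matching for lower bounds, go back to Lepski, Nemirovski and Spokoiny (1999). We also use the median of means (Nemirovsky and Yudin, 1983), a Fuk–Nagaev inequality (Rio, 2017), and a contamination argument as in Chen, Gao and Ren (2018). The exponent $(s-1)/s$ in the density rate also occurs in density estimation under contamination (Liu and Gao, 2019). The main additional steps are a term-by-term truncation that limits the cost of dependence to $O(m^{-a})$, and lower bound constructions that are specific to dependent cohorts.

Section 2 describes the model and Section 3 the estimator. The theorems are stated in Section 4, illustrated in Section 5 and discussed in Section 6. The Appendix contains the formal conditions and all proofs.

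## 2 Quantile synchronization under dependence

We rescale the common support to $[0,1]$. Cohort $k$ has a random probability law $\Lambda_k$ on $[0,1]^m$. Given $\Lambda_k$, the observed vector $X_k=(X_{k1},\dots,X_{km})$ has law $\Lambda_k$. The pairs $(\Lambda_k,X_k)$, $k=1,\dots,n$, are independent and identically distributed, and we omit $k$ for a generic cohort. The distribution $P$ of $\Lambda$ is called the population.

All one-dimensional marginals of $\Lambda_k$ have the same distribution function $F_k$. Write $Q_k=F_k^{-1}$ and $q_k=Q_k'$. The targets are defined by
$$
Q_0=EQ,\qquad q_0=Q_0',\qquad F_0=Q_0^{-1},\qquad f_\oplus=F_0'=\frac1{q_0\circ F_0}.
$$

Dependence within a cohort is measured by the absolute regularity coefficients of $\Lambda$. Thus $\beta(l)$ is the maximum over $i$ of the total variation distance between the joint law of $(X_1,\dots,X_i)$ and $(X_{i+l},\dots,X_m)$ and the product of their laws. Stationarity is not required. The dependence structure may vary between cohorts and may be related to $F_k$ in any way.

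If the $Q_k$ were observed, one would invert their average. The linear term of the resulting normalized error is
$$
\Xi_n=-f_\oplus\cdot(G_n\circ F_0),\qquad G_n=n^{-1/2}\sum_{k=1}^n(Q_k-Q_0). \tag{3}
$$
Let $\Xi_F=-f_\oplus\cdot(G_Q\circ F_0)$, where $G_Q$ is a centered Gaussian process with the covariance of $Q$. This has the same law as the limit process of Zhang and Müller.

## 3 Estimating the components for quantile synchronization

The index $r=0$ refers to quantile and distribution functions, and $r=1$ to their derivatives. Given $s>2$ and $a>0$, put
$$
p=\max(s,2a),\qquad \kappa=a/p,\qquad c_0=\kappa(p-a-1)/2,\qquad L=\lceil (a+1)/c_0\rceil .
$$
Then $p>a+1$, $\kappa\le1/2$ and $2\kappa<a$.

We use at most the first $\lceil n^{1/(\kappa s)}\rceil$ observations of each cohort, since further observations do not improve the rate. In this section, $m$ is the number used. Set
$$
\sigma=m^{-\kappa},\qquad
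\zeta=\begin{cases}1,&2a\le s,\\ c_1\sqrt{\log m},&2a>s,\end{cases}
\qquad h=\sigma/\zeta,\qquad R=\lceil\log m\rceil ,
$$
where $c_1>0$ is a small constant. The bandwidth $h$ is then of order $\rho_m$. If $m$ is below a constant $m_0$, the estimator returns the uniform distribution.

*Kernel.* Fix a nonzero Schwartz function $W\ge0$ whose Fourier transform is supported in $[-1,1]$. For $t\in[0,1]$ let
$$
K_t(u)=h^{-1}(\Pi_tW)\big((u-t)/h\big),
$$
where the polynomial $\Pi_t$, of degree less than $\lceil s\rceil$, is determined by
$$
\int_0^1K_t(u)\Big(\frac{u-t}{h}\Big)^l du=I(l=r),\qquad 0\le l<\lceil s\rceil . \tag{4}
$$
This is a local polynomial kernel, so it adjusts to the endpoints. Define $\Phi_t(z)=\int_z^1K_t(u)\,du$ for real $z$. Integration by parts gives
$$
\int_0^1K_t(u)Q(u)\,du=\int_0^1\Phi_t(u)q(u)\,du=\int_0^1\Phi_t(F(x))\,dx. \tag{5}
$$
Substituting the empirical distribution function for $F$ gives a kernel quantile estimator. To reduce its bias, we expand $\Phi_t$ around a pilot estimate.

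*Blocks.* To extract $j$ blocks from one third of a cohort's sequence, take $2j$ consecutive pieces of length $\lfloor m/(6j)\rfloor$ and keep every other piece. Extract $2L+1$ blocks from the first third, and let $\tilde F$ be the pointwise median of their empirical distribution functions. For each $j=1,\dots,R$, extract $j$ blocks from the last third, with empirical distribution functions $\hat F_{j1},\dots,\hat F_{jj}$. The last third is reused for different $j$.

*Cohort estimates.* For $0\le j\le R$, let
$$
Z_j(t)=\frac1{j!}\int_0^1\Phi_t^{(j)}(\tilde F(x))\prod_{i=1}^j\{\hat F_{ji}(x)-\tilde F(x)\}\,dx .
$$
Write $[z]_B=\max\{-B,\min(z,B)\}$. The cohort's estimate of $Q^{(r)}(t)$ is
$$
\hat Q^{[r]}(t)=h^{-r}\Big\{Z_0(t)+\sum_{j=1}^R[Z_j(t)]_{2^{-j}}\Big\}. \tag{6}
$$
Terms of higher order use blocks that lie closer together and may be more strongly dependent. They are therefore truncated more severely.

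*Synchronization.* Evaluate (6) at $t=i/N$, $0\le i\le N=\lceil h^{-s}\rceil$. For $r=0$, replace the two endpoint values by $0$ and $1$. Interpolate linearly, and let $\hat Q_0^{[r]}=n^{-1}\sum_k\hat Q_k^{[r]}$. Finally, for $x\in[0,1]$,
$$
\hat F_0(x)=\max\{t:\hat Q_0^{[0]}(t)\le x\},\qquad
\hat f_\oplus(x)=1\big/\hat Q_0^{[1]}(\hat F_0(x)), \tag{7}
$$
with the denominator truncated to $[1/(2M),2M]$, where $M$ is the bound in the model conditions below. We write $\hat F_0^{[0]}=\hat F_0$ and $\hat F_0^{[1]}=\hat f_\oplus$.

## 4 Asymptotic results

Fix $s>2$, $a>0$, $0<\gamma\le1$ and $M\ge2$. The class $\mathcal P_0$ consists of the populations that satisfy (A1)–(A3) in the Appendix. These conditions require $1/M\le q_k\le M$, a $C^s$ bound on $Q_0$, and $\beta(l)\le Ml^{-a}$. The class $\mathcal P_1$ also requires (A4), a uniform $\gamma$-Hölder bound on the $q_k$. We write $\|\cdot\|_\infty$ for the sup norm on $[0,1]$ and $\Rightarrow$ for weak convergence in this norm. Constants depend only on $s,a,\gamma,M$ and the fixed function $W$.

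**Theorem 1.** Let $r\in\{0,1\}$, $n\to\infty$ and $m=m(n)\ge2$. If
$$
\sqrt n\,\rho_m^{\,s-r}\to0, \tag{8}
$$
then, uniformly over $P\in\mathcal P_r$,
$$
\big\|\sqrt n(\hat F_0^{[r]}-F_0^{(r)})-\Xi_n^{(r)}\big\|_\infty\to0\quad\text{in probability}. \tag{9}
$$
If in addition the law of $Q$ does not change with $n$, then
$$
\sqrt n(\hat F_0^{[r]}-F_0^{(r)})\Rightarrow\Xi_F^{(r)}.
$$
Conversely, if (8) fails, no estimator satisfies (9) uniformly over $\mathcal P_r$.

Under (8), neither the sampling within cohorts nor its dependence affects the limit. The next result covers all sample sizes.

**Theorem 2.** For $r\in\{0,1\}$ there are constants $0<c<C<\infty$ such that, for all $n\ge1$ and $m\ge2$,
$$
c\,(n^{-1/2}+\rho_m^{\,s-r})\le\inf_{\hat T}\sup_{P\in\mathcal P_r}E_P\|\hat T-F_0^{(r)}\|_\infty\le C\,(n^{-1/2}+\rho_m^{\,s-r}).
$$
The infimum is over all estimators, and (7) attains the upper bound. Moreover, for each $m$ there are two populations in $\mathcal P_1$ that generate exactly the same law of the data, while their targets $F_0^{(r)}$ are at least $c\rho_m^{\,s-r}$ apart in sup norm.

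There is no logarithmic gap, including at the transition $a=s/2$. The lower bounds use only cohorts with $\|Q_k\|_{C^s}\le2$. Requiring every cohort to be as smooth as the target would therefore not change the rates.

For inference, let $\epsilon_1,\dots,\epsilon_n$ be independent symmetric signs, independent of the data. Compute $\hat F_0^{[r]*}$ from (7) after adding $n^{-1}\sum_k\epsilon_k(\hat Q_k^{[i]}-\hat Q_0^{[i]})$ to $\hat Q_0^{[i]}$, for $i=0,1$. Let $\hat c_\alpha$ be the conditional $(1-\alpha)$-quantile of $\|\hat F_0^{[r]*}-\hat F_0^{[r]}\|_\infty$, where $0<\alpha<1$.

**Corollary.** Assume (8), with $P\in\mathcal P_r$ and a fixed, nondegenerate law of $Q$. Then
$$
P\big(\|\hat F_0^{[r]}-F_0^{(r)}\|_\infty\le\hat c_\alpha\big)\to1-\alpha .
$$
If $r=1$, the hazard rate $\lambda_\oplus=f_\oplus/(1-F_0)$ and its estimate $\hat\lambda_\oplus=\hat f_\oplus/(1-\hat F_0)$ satisfy
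$$
\sqrt n(\hat\lambda_\oplus-\lambda_\oplus)\Rightarrow\{\Xi_F/(1-F_0)\}'\quad\text{on }[0,x_0],\text{ for each }x_0<1 .
$$

These bands do not require estimates of long-run variances.

The estimators of Zhang and Müller (2011), Bigot et al. (2018), Peng et al. (2026) and Bourarach et al. (2026) are unchanged when the observations in a cohort are permuted. Under dependence, this property limits their accuracy.

**Theorem 3.** Let $m\ge2$, $n\le e^m$ and $r\in\{0,1\}$. If $\hat T$ depends on each cohort only through its order statistics, then
$$
\sup_{P\in\mathcal P_r}E_P\|\hat T-F_0^{(r)}\|_\infty\ge c/m .
$$
This remains true if the supremum is restricted to populations with $\beta(l)=0$ for all $l\ge2$.

For $a>1$ and $m^s\le n\le e^m$, Theorem 2 gives the risk $O(m^{-\min(a,s/2)})$ for $F_0$. In this range every estimator based on order statistics is suboptimal by a power of $m$.

## 5 Illustrations

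*Required cohort sizes.* For $s=3$, condition (8) takes the following forms.

| Mixing exponent | Distribution function, on $\mathcal P_0$ | Density, on $\mathcal P_1$ |
|---|---|---|
| $a=1/2$ | $m\gg n$ | $m\gg n^{3/2}$ |
| $a=3/4$ | $m\gg n^{2/3}$ | $m\gg n$ |
| $a=1$ | $m\gg n^{1/2}$ | $m\gg n^{3/4}$ |
| $a=3/2$ | $m\gg n^{1/3}$ | $m\gg n^{1/2}$ |
| $a>3/2$ | $m\log m\gg n^{1/3}$ | $m\log m\gg n^{1/2}$ |

Independent sampling is covered by the last row. In the design $m\gg n$ considered by Zhang and Müller, the density rate improves from $n^{-1/3}$ to $n^{-1/2}$ as soon as $a\ge3/4$. This range includes mixing coefficients that are not summable.

*Rare excursions.* The term $m^{-a/s}$ in (2) has a simple origin. Suppose that there are two types of subject, and that each spends a fraction of order $m^{-a}$ of its time in long excursions from its usual state. In the middle of an excursion the readings concentrate in a short interval, in a way that depends on the type. A record of length $m$ may show the usual state or the middle of an excursion, but never both. The data then cannot reveal which excursions belong to which type. The barycenter does depend on this assignment, because the short interval corresponds to different quantile levels for the two types. Lemma 5 makes this precise.

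## 6 Discussion and concluding remarks

The effect of polynomial mixing on the rates is determined by comparing $a$ with $s/2$. The results concern the corrected estimator (7), and Theorem 3 shows that for $a>1$ some departure from averaging smoothed empirical quantile functions is necessary.

Our regularity conditions are not nested with those of Zhang and Müller. For the distribution function we need no smoothness of the individual densities. We do need $s>2$ for the mean quantile function, whereas they impose their condition of order $s=3$ on $F_0$ only for density estimation. For the density we also use (A4).

When $a\le s/2$, the populations in the lower bound consist of stationary hidden Markov sequences that obey the mixing bound at all lags. When $a>s/2$, exact equality of the data laws is obtained with exchangeable vectors of length $m$, and we do not claim that these extend to infinite mixing sequences. If $n$ is at most a fixed power of $m$, independent observations already give the risk bound in that case.

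Some questions remain. The estimator uses the constants of the model, and we have not studied data-driven tuning or numerical performance. We do not know the exact rate when only order statistics are recorded, as in a life table. Censoring and smoothness $s\le2$ are also not covered.

## APPENDIX: PROOFS AND AUXILIARY RESULTS

Let $\ell=\lceil s\rceil-1$. The norm $\|g\|_{C^s}$ is the maximum of $\|g\|_\infty,\dots,\|g^{(\ell)}\|_\infty$ and the Hölder constant of order $s-\ell$ of $g^{(\ell)}$. The conditions are as follows.

(A1) Almost surely, $Q$ is absolutely continuous, $Q(0)=0$, $Q(1)=1$ and $1/M\le q\le M$.

(A2) $\|Q_0\|_{C^s}\le M$.

(A3) Almost surely, $\beta(l)\le Ml^{-a}$ for $1\le l<m$.

(A4) Almost surely, $|q(t)-q(t')|\le M|t-t'|^\gamma$ for all $t,t'$.

The triangle inequality and (A3) give the following standard *blocking bound* (see Yu, 1994). If $j$ blocks of consecutive observations are separated by gaps of length at least $l$, their joint law is within total variation distance $(j-1)Ml^{-a}$ of the product of their laws.

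In Lemmas 1–4 we assume (A1)–(A3), and $m\ge m_0$ is the number of observations used in Section 3. The constants $C$ in these lemmas do not depend on $c_1$. We first choose $c_1\le1$ small and then $m_0$ large, so that in particular
$$
1\le\zeta\le c_1\sqrt{\log m},\qquad 1/m\le h\le\sigma\le1/2,\qquad m^{-a}\le Ch^s .
$$
Unless stated otherwise, calculations are conditional on $\Lambda$. The variables $U_i=F(X_i)$ are then uniform on $[0,1]$. We write $\|\cdot\|_d$ for the $L^d$ norm of a random variable.

**Lemma 1.** For a block of $b$ consecutive observations, let $\Delta(u)=b^{-1}\sum_i\{I(U_i\le u)-u\}$. There is a $\vartheta\in(0,1/2)$ such that, for all $u,u'\in[0,1]$,

(i) $\|\Delta(u)-\Delta(u')\|_2\le Cb^{-\kappa}|u-u'|^\vartheta$;

(ii) $\|\Delta(u)\|_p\le Cb^{-\kappa}$;

(iii) $P(|\Delta(u)|>Cb^{-\kappa}\sqrt\nu)\le Ce^{-\nu}$ for $1\le\nu\le c_0\log b$.

*Proof.* Choose $\vartheta$ with $a(1-2\vartheta)>2\kappa$. The indicators of an interval of length $\eta$ have variance at most $\eta$, and absolute covariance at lag $l$ at most $\min(\eta,Ml^{-a})$. Since $2\kappa\le1$, the sum of all their absolute covariances, divided by $b^2$, is at most
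$$
Cb^{-1}\eta^{2\vartheta}\sum_{l=1}^b l^{-a(1-2\vartheta)}\le C\eta^{2\vartheta}b^{-2\kappa}. \tag{10}
$$
This proves (i).

Let $v=Cb^{-2\kappa}$ be the right side of (10) for $\eta=1$. For $y>0$ and $\nu\ge1$,
$$
P(|\Delta(u)|\ge2y)\le4\Big(1+\frac{y^2}{\nu v}\Big)^{-\nu/2}+Cb^{-a}(\nu/y)^{a+1}. \tag{11}
$$
This is a version of Rio's Fuk–Nagaev inequality, and we include the argument. It is trivial if $y>1$ or $by<\nu$. Otherwise cut the block into pieces of length $l=\lfloor by/\nu\rfloor$, the last possibly shorter, and treat the odd and even pieces separately. Each family can be replaced by independent pieces at a total variation cost of at most $Cbl^{-a-1}\le Cb^{-a}(\nu/y)^{a+1}$. The contributions of these pieces to $\Delta(u)$ are centered and bounded by $B=y/\nu$, and their variances sum to at most $v$. By Bennett's inequality, their sum has absolute value at least $y$ with probability at most $2\exp\{-\frac y{2B}\log(1+By/v)\}$. This gives (11).

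Take $\nu=p+1$ and integrate (11) against $y^{p-1}$ over $(0,1)$. Since $p>a+1$,
$$
E|\Delta(u)|^p\le C(v^{p/2}+b^{-a})\le Cb^{-\kappa p},
$$
which is (ii). For (iii), take $y=3\sqrt{\nu v}$. The right side of (11) is then at most $4e^{-\nu}+C\nu^{(a+1)/2}b^{-2c_0}\le Ce^{-\nu}$. ∎

Let $P^\circ$ and $E^\circ$ refer to the experiment in which all blocks of Section 3 keep their individual laws but are independent. The term $Z_j$ involves only the pilot blocks and $j$ further blocks. By the blocking bound, any function $H$ of these blocks with $|H|\le B$ satisfies
$$
|EH-E^\circ H|\le CB(j+1)^{a+1}m^{-a}. \tag{12}
$$
Define $e(u)=\tilde F(Q(u))-u$ and $\Delta_{ji}(u)=\hat F_{ji}(Q(u))-u$. Through the proof of Lemma 4, $L^d$ norms are taken under $P^\circ$.

**Lemma 2.** There is an event $\mathcal E$, determined by the pilot blocks, with $P^\circ(\mathcal E^c)\le Cm^{-a}$, on which
$$
\|e\|_\infty\le\bar\sigma:=C\sigma\sqrt{\log m}.
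$$
Furthermore, for all $d\ge1$ and $u,u'\in[0,1]$,
$$
\|e(u)I_{\mathcal E}\|_d\le C\sigma\sqrt d,\qquad \|e(u)-e(u')\|_2\le C\sigma|u-u'|^\vartheta .
$$

*Proof.* The pilot blocks have length $b\asymp m$. For $|e(u)|$ to exceed a threshold, the errors of at least $L+1$ of these blocks must do so. Lemma 1(iii) with $\nu=c_0\log b$ therefore gives
$$
P^\circ\big(|e(u)|>C\sigma\sqrt{\log m}\big)\le Cb^{-c_0(L+1)}\le Cm^{-a-1}.
$$
Take a union bound over $u=i/m$. Since $u+e(u)$ is nondecreasing, the bound extends to all $u$ at an additional cost of $1/m$. This defines $\mathcal E$.

Lemma 1(iii) also gives $P^\circ(|e(u)|I_{\mathcal E}>C\sigma\sqrt\nu)\le Ce^{-\nu}$ for $1\le\nu\le c_0\log b$. After enlarging $C$, this probability is zero for larger $\nu$. The moment bound follows by integration. Finally, an increment of a median is bounded by the largest absolute increment of its $2L+1$ arguments, so Lemma 1(i) gives the last claim. ∎

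We next record bounds on the kernel. The Gram matrix of the system (4) has entries $\int_{-t/h}^{(1-t)/h}z^{l+l'}W(z)\,dz$. The range of integration contains $[0,1]$ or $[-1,0]$, and the analytic function $W$ has only isolated zeros. Hence the coefficients of $\Pi_t$ are bounded uniformly in $t$ and $h$. It follows that
$$
|\Phi_t|\le C,\qquad \int|K_t(u)|\,|u-t|^d\,du\le Ch^d\quad(0\le d\le s). \tag{13}
$$
The Fourier transform of $\Pi_tW$ is supported in $[-1,1]$ and has bounded $C^2$ norm. Fourier inversion and two integrations by parts give, for all $j\ge1$ and real $z$,
$$
|\Phi_t^{(j)}(z)|\le Cj^2h^{-j}w(z-t),\qquad w(z)=(1+|z|/h)^{-2}. \tag{14}
$$
Note that $\int w=2h$ and $w(z+y)\le w(z)(1+|y|/h)^2$.

Fix $t$ and put
$$
Z_0'=Z_0-\int_0^1\Phi_tq=\int_0^1\!\!\int_0^1\Phi_t'(u+\tau e(u))\,e(u)\,q(u)\,du\,d\tau .
$$
After the substitution $x=Q(u)$, each $Z_j$ with $j\ge1$ has the form
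$$
T=\frac1{j!}\int_0^1\Phi_t^{(j)}(u+\tau e(u))\prod_{i=1}^jY_i(u)\;q(u)\,du, \tag{15}
$$
with $\tau=1$ and $Y_i=\Delta_{ji}-e$. The inner integral of $Z_0'$ has the same form, with $j=1$, $0\le\tau\le1$ and $Y_1=e$.

Under $P^\circ$, the processes $Y_i$ are independent given the pilot blocks. By Lemma 1(ii) and $\kappa\le1/2$, each $Y_i(u)$ has conditional $L^p$ norm at most $C\sigma\sqrt j+|e(u)|$. Hölder's inequality and Lemma 2 give
$$
\big\|(1+|e(u)|/h)^2\,(C\sigma\sqrt j+|e(u)|)^j\,I_{\mathcal E}\big\|_p\le\zeta^2(C\sigma\sqrt j)^j .
$$
Apply Minkowski's inequality to (15), and use (14), $q\le M$ and $j^j\le e^jj!$. The result is
$$
\|TI_{\mathcal E}\|_p\le h\zeta^2\frac{(C\zeta)^j}{\sqrt{j!}}. \tag{16}
$$
Summing with the Cauchy–Schwarz inequality,
$$
\|Z_0'I_{\mathcal E}\|_p+\sum_{j=1}^R2^j\|Z_jI_{\mathcal E}\|_p\le Ch\exp(C\zeta^2). \tag{17}
$$

**Lemma 3.** With the expectation taken also over $\Lambda$, the estimate (6) satisfies
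$$
\sup_t\big|E\hat Q^{[r]}(t)-Q_0^{(r)}(t)\big|\le Ch^{s-r}.
$$

*Proof.* First condition on $\Lambda$. We have $|Z_0|\le C$, and the $j$th truncated term is bounded by $2^{-j}$. By (12), replacing $E$ by $E^\circ$ changes the mean of $h^r\hat Q^{[r]}(t)$ by at most
$$
Cm^{-a}\sum_{j\ge0}2^{-j}(j+1)^{a+1}\le Ch^s .
$$
Restricting the expectation to $\mathcal E$ costs a further $Cm^{-a}\le Ch^s$.

Next we remove the truncation. For $B\le1$ we have $|z-[z]_B|\le(|z|/B)^p$. By (17), the total cost is at most $\{Ch\exp(C\zeta^2)\}^p$. If $2a\le s$, this equals $Ch^s$. If $2a>s$, it equals $Ch^pm^{Cpc_1^2}$. This is at most $Ch^s$ for small $c_1$, because $p>s$ and $h\le m^{-1/2}$.

Under $P^\circ$, the conditional mean of $\sum_{j=0}^RZ_j$ given the pilot blocks is
$$
\int_0^1\sum_{j=0}^R\frac{\Phi_t^{(j)}(u+e(u))}{j!}\{-e(u)\}^j\,q(u)\,du .
$$
The sum is the Taylor polynomial for $\Phi_t(u)$ about $u+e(u)$. Bound its Lagrange remainder by (14) and argue as for (16), with $j=R+1$. On $\mathcal E$, the expected absolute error of the integral is at most
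$$
h\zeta^2\frac{(C\zeta)^{R+1}}{\sqrt{(R+1)!}}\le h\zeta^2(Cc_1)^{R+1}\le m^{-s}\le h^s
$$
for small $c_1$. Together with (5), these bounds show that
$$
\Big|E\{h^r\hat Q^{[r]}(t)\mid\Lambda\}-\int_0^1K_tQ\Big|\le Ch^s .
$$
Now average over $\Lambda$. By (A2), (4) and (13), $\int_0^1K_tQ_0=h^rQ_0^{(r)}(t)+O(h^s)$. ∎

**Lemma 4.** Assume (A4) as well if $r=1$. For some $c>0$,
$$
\sup_tE\{\hat Q^{[r]}(t)-Q^{(r)}(t)\}^2\le Cm^{-c}.
$$

*Proof.* Condition on $\Lambda$, and let $S=\|Z_0'I_{\mathcal E}\|_2+\sum_{j=1}^R\|Z_jI_{\mathcal E}\|_2$. Apply (12) to the square of $Z_0'$ and of each truncated term, and use $P^\circ(\mathcal E^c)\le Cm^{-a}$. Under the true law this gives
$$
\Big[E\Big\{h^r\hat Q^{[r]}(t)-\int_0^1K_tQ\Big\}^2\Big]^{1/2}\le S+Cm^{-a/2}\le S+Ch^{s/2}.
$$
By (4) and (13), $h^{-r}\int_0^1K_tQ-Q^{(r)}(t)$ is $O(h)$ for $r=0$ and $O(h^\gamma)$ for $r=1$. Since $s>2$, it remains to show that $S\le Ch^rm^{-c}$. For $r=0$ this follows from (17) when $c_1$ is small.

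For $r=1$ we use cancellation in (15). Put $\eta=\sqrt h$ and $\bar\zeta=\bar\sigma/h\le Cc_1\log m$. We may assume that $\bar\zeta\ge1$ and $\bar\sigma\le\eta\le1/4$. Let $t'=t$ if $2\eta\le t\le1-2\eta$, and otherwise let $t'$ be the endpoint of $[0,1]$ nearest to $t$. For $T$ as in (15), define
$$
\bar T=\frac{q(t)}{j!}\prod_{i=1}^jY_i(t')\int_0^1\Phi_t^{(j)}(u+\tau e(t'))\,du .
$$
On $\mathcal E$, and for $j\le R$, every $Y_i(u)$ has conditional $L^2$ norm at most $C\bar\sigma$.

We compare $T$ and $\bar T$ on two regions. The region $|u-t|>\eta$ has $\int w(u-t)\,du\le2h\eta$. By (14), its contribution to either $TI_{\mathcal E}$ or $\bar TI_{\mathcal E}$ has $L^2$ norm at most $h\eta\bar\zeta^2(C\bar\zeta)^j/j!$.

On the region $|u-t|\le\eta$ we have $|u-t'|\le3\eta$. Lemmas 1 and 2 and (A4) give
$$
\|e(u)-e(t')\|_2+\|Y_i(u)-Y_i(t')\|_2\le C\bar\sigma\eta^\vartheta,\qquad |q(u)-q(t)|\le M\eta^\gamma .
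$$
Replace the $j+2$ factors of the integrand one at a time. For the factor $\Phi_t^{(j)}$ use (14) with $j+1$, and for the products use conditional independence. With $\vartheta'=\min(\vartheta,\gamma)$, the two regions together give
$$
\|(T-\bar T)I_{\mathcal E}\|_2\le h\eta^{\vartheta'}\bar\zeta^3\frac{(C\bar\zeta)^j}{j!}. \tag{18}
$$

If $t'$ is an endpoint, then $Y_i(t')=0$ almost surely, so $\bar T=0$. Otherwise the integral in $\bar T$ equals
$$
\Phi_t^{(j-1)}(1+\tau e(t))-\Phi_t^{(j-1)}(\tau e(t)). \tag{19}
$$
On $\mathcal E$, both arguments are within $\eta$ of an endpoint. Every such point $z$ satisfies $|z-t|\ge\eta$, so $w(z-t)\le h$. For $j\ge2$, (14) shows that (19) is at most $Cj^2h^{1-j}\eta$ in absolute value. The same bound holds for $j=1$, since $\Phi_t(0)=\Phi_t(1)=0$ by (4) and $|\Phi_t'|\le C$ within $\eta$ of the endpoints. Hence $\|\bar TI_{\mathcal E}\|_2$ is also bounded by the right side of (18).

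Summing over $j$,
$$
S\le Ch\,\eta^{\vartheta'}\bar\zeta^3\exp(C\bar\zeta)\le Ch\,m^{-\kappa\vartheta'/2+Cc_1}\log^3m .
$$
This is at most $Chm^{-c}$ for small $c_1$. ∎

The next lemma supplies the lower bounds. In it, $m$ is the full cohort size.

**Lemma 5.** For every $m\ge2$ there are $P_0,P_1\in\mathcal P_1$ that give the same law of $(X_1,\dots,X_m)$, and whose targets $F_0^{(r)}$ are at least $c\rho_m^{\,s-r}$ apart in sup norm, for both $r=0$ and $r=1$.

*Proof.* It suffices to treat large $m$. For the remaining finitely many values, discard coordinates from a construction with larger $m$. Fix a smooth function $g$ with compact support in $(0,1)$ and $g=1$ on $[1/4,3/4]$.

We start with two observations. First, if $F$ fixes $0$ and $1$ and $\|F-\mathrm{id}\|_{C^s}$ is small, the inverse function formula gives $\|F^{-1}-\mathrm{id}\|_{C^s}\le C\|F-\mathrm{id}\|_{C^s}$. With the constants $c$ below chosen small, every cohort will satisfy $\|Q-\mathrm{id}\|_{C^s}\le1/2$. Thus (A1), (A2) and (A4) hold.

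Second, let $D$ be the mean quantile function under $P_0$ minus that under $P_1$. Suppose that, for some $\omega\asymp1/\rho_m$, there are points with
$$
D(t_1)\ge c\omega^{-s},\qquad D(t_2)\le0,\qquad |t_1-t_2|\le C/\omega . \tag{20}
$$
Let $x_1,x_2$ be the quantiles of the $P_1$ target at levels $t_1,t_2$. All derivatives lie in $[1/2,2]$. The $P_1$ target distribution function therefore exceeds the $P_0$ target by at least $c\omega^{-s}/2$ at $x_1$, and does not exceed it at $x_2$. As $|x_1-x_2|\le2C/\omega$, the densities differ somewhere by at least a constant times $\omega^{1-s}$. It is thus enough to establish (A3), equality of the data laws, and (20).

*Case $2a\le s$.* Put $\omega=m^{a/s}$. Let $\psi$ be a smooth probability density supported in $(0,1)$, and set $\psi_\pm(x)=\omega\psi(\pm\omega(x-1/2))$.

Consider a stationary Markov chain on $\{0,1,\dots,3m\}$. From state $0$ it moves to $1$ with probability $cm^{-a-1}$ and otherwise stays. From $1$ it runs deterministically through $2,\dots,3m$ and returns to $0$. Each set of $m$ nonzero states has stationary probability
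$$
\varepsilon=\frac{cm^{-a}}{1+3cm^{-a}} .
$$
A cohort has a type $\tau\in\{+,-\}$, chosen with equal probabilities and independently of the chain. Given the type and the chain, the observations are independent. Under $P_0$ their density is
$$
\begin{cases}
1+\tau cg'&\text{in state }0,\\
\psi_\tau&\text{in states }m+1,\dots,2m,\\
1&\text{in all other states.}
\end{cases}
$$
Under $P_1$, replace $\psi_\tau$ by $\psi_{-\tau}$. The cohort law $\Lambda$ is the law of the observations given the type. Its marginal density is
$$
(1-3\varepsilon)(1+\tau cg')+2\varepsilon+\varepsilon\psi_{\pm\tau}.
$$
Since $\varepsilon\omega^s\le c$, we have $\|F-\mathrm{id}\|_{C^s}\le Cc$.

The coefficients $\beta(l)$ are bounded by those of the chain. The joint law of two states and the product of their laws both give mass at least $1-6\varepsilon$ to $(0,0)$, so $\beta(l)\le6cm^{-a}$. From any state, the chain is at $0$ after $3m$ steps with probability at least $1-3cm^{-a}$. Doeblin's inequality gives $\beta(l)\le(3cm^{-a})^{\lfloor l/(3m)\rfloor}$. Use the first bound for $l<3m$ and the second otherwise. For small $c$ they imply $\beta(l)\le l^{-a}$ for all $l\ge1$.

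A path of length $m$ cannot visit both state $0$ and $\{m+1,\dots,2m\}$. If it avoids the latter set, the conditional laws of the observations under $P_0$ and $P_1$ agree. If it avoids $0$, they agree after averaging over the type. Hence the data laws are equal.

For a given type, the distribution functions under $P_0$ and $P_1$ agree outside $[1/2-1/\omega,1/2+1/\omega]$ and differ by $\varepsilon$ at $1/2$. The quantile functions therefore differ only on an interval of length $O(1/\omega)$, located at $1/2+\tau c+o(1)$. For large $m$ the intervals of the two types are disjoint. In the interval of type $+$, the $P_0$ quantile function exceeds the $P_1$ quantile function by at least $\varepsilon/2$ at some point $t_1$. Thus $D(t_1)\ge\varepsilon/4$, while $D$ vanishes at the endpoints of this interval. This proves (20).

*Case $2a>s$.* Let $J=\lceil(a+s)\log m\rceil$ and $\omega=C_2\sqrt{mJ}$, with $C_2$ a large constant. Define
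$$
Q_*(t)=t+c\omega^{-s}g(t)\cos\{\omega(t-1/2)\},\qquad F_\theta=Q_*^{-1}+\theta g .
$$
The densities are $f_\theta=f_*+\theta g'$, where $f_*=(Q_*^{-1})'$.

Let $B$ be binomial with parameters $2J$ and $1/2$. Let $\pi_0$ and $\pi_1$ be the laws of $\theta=\pi(B-J)/\omega$ given that $B-J$ is even and odd, respectively. Their difference is a multiple of a finite difference of order $2J$, so their moments of order less than $2J$ agree. Also $|\theta|\le\pi J/\omega\to0$. For $t$ near $1/2$ we have $F_\theta^{-1}(t)=Q_*(t-\theta)$. The two mean quantile functions therefore differ there by
$$
2c\omega^{-s}\cos\{\omega(t-1/2)\}. \tag{21}
$$

Put $\mu_i(x)=\int\prod_{l=1}^mf_\theta(x_l)\,\pi_i(d\theta)$. For fixed $x_1$, the signed measure $f_\theta(x_1)(\pi_0-\pi_1)(d\theta)$ has absolute mass at most $4$, and its moments of order less than $J$ vanish. Expand $\prod_{l\ge2}\{1+\theta g'(x_l)/f_*(x_l)\}$ into products over subsets of indices. These products are orthogonal under $f_*^{\otimes(m-1)}$. With $\iota=\int(g')^2/f_*\le C$, the Cauchy–Schwarz inequality gives
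$$
\Big(\int|\mu_0-\mu_1|\,dx_2\cdots dx_m\Big)^2
\le16\sum_{j\ge J}\binom{m-1}j\iota^j\Big(\frac{\pi J}\omega\Big)^{2j}
\le16\sum_{j\ge J}\Big(\frac{e\iota\pi^2}{C_2^2}\Big)^j<\varepsilon^2, \tag{22}
$$
where $\varepsilon=5e^{-J}$ and $C_2$ is large enough.

We now use dependence to remove this remaining difference. Let $\nu_0=(\mu_1-\mu_0)_+$ and $\nu_1=(\mu_0-\mu_1)_+$, so that $\mu_0+\nu_0=\mu_1+\nu_1$. Both $\nu_i$ are symmetric in their arguments. They have a common one-dimensional marginal density $\bar\nu$, because $\mu_0$ and $\mu_1$ have the same one-dimensional marginals. By (22), $\bar\nu<\varepsilon$. Let $\nu$ be the multiple of a product probability density whose one-dimensional marginals all equal $\varepsilon-\bar\nu$.

Under $P_i$, draw $\theta\sim\pi_i$ and let $\Lambda$ have density
$$
\frac{f_\theta^{\otimes m}+\nu_i+\nu}{1+\varepsilon}.
$$
The two data laws are then equal. Each $\Lambda$ is within total variation distance $\varepsilon$ of a product law, so $\beta(l)\le3\varepsilon\le m^{-a}$ and (A3) holds. Its marginal density is $(f_\theta+\varepsilon)/(1+\varepsilon)$, which has the required smoothness. The quantile functions have changed by $O(\varepsilon)=o(\omega^{-s})$. Hence (21) gives (20) with $t_1=1/2$ and $t_2=1/2+\pi/\omega$. ∎

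If $n$ is at most a fixed power of $m$, one can take $J$ to be a larger multiple of $\log m$ in the second case. Then (22) already makes the laws of $n$ cohorts of independent observations close in total variation. This justifies the remark in Section 6.

**Proof of Theorem 1.** For the direct part, $m$ is the number of observations used. At a grid point, let $\xi_k=\hat Q_k^{[r]}-Q_k^{(r)}$. These variables are independent across cohorts. By (6) and Lemmas 3 and 4,
$$
|\xi_k|\le Ch^{-r},\qquad |E\xi_k|\le Ch^{s-r},\qquad E\xi_k^2\le Cm^{-c}.
$$
The grid has at most $m^C$ points, so Bernstein's inequality gives
$$
E\max_{\rm grid}\Big|n^{-1/2}\sum_k(\xi_k-E\xi_k)\Big|\le C\sqrt{m^{-c}\log m}+\frac{C\log m}{h\sqrt n}\le Cm^{-c'} \tag{23}
$$
for some $c'>0$. The last step uses $s>2$ and $n^{-1/2}\le C\sigma^{s/2}$, which follows from $m\le\lceil n^{1/(\kappa s)}\rceil$.

Let $\mathcal I$ denote linear interpolation on the grid. Since $Q_0^{(r)}$ is Lipschitz, $\|\mathcal IQ_0^{(r)}-Q_0^{(r)}\|_\infty\le Ch^s$. Therefore
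$$
E\big\|\sqrt n(\hat Q_0^{[r]}-Q_0^{(r)})-\mathcal IG_n^{(r)}\big\|_\infty\le C(\sqrt n\,h^{s-r}+m^{-c'}). \tag{24}
$$
If no observations were discarded, then $h\le C\rho_m$. Otherwise $h\le n^{-1/s}$, and $\sqrt n\,h^{s-r}\le n^{1/s-1/2}$. Under (8) we also have $m\to\infty$, so the right side of (24) tends to zero. Condition (8) for $r=1$ implies it for $r=0$.

By Hoeffding's inequality, $G_n^{(r)}$ is pointwise sub-Gaussian and has sub-Gaussian increments with respect to $C|t-t'|^\gamma$. This uses (A1) for $r=0$, and (A1) and (A4) for $r=1$. Chaining (van der Vaart and Wellner, 1996, Corollary 2.2.8) gives, uniformly over $\mathcal P_r$,
$$
E\|G_n^{(r)}\|_\infty\le C,\qquad E\sup_{|t-t'|\le\eta}|G_n^{(r)}(t)-G_n^{(r)}(t')|\le C\eta^{\gamma/2}. \tag{25}
$$
Thus $\sqrt n(\hat Q_0^{[r]}-Q_0^{(r)})=G_n^{(r)}+o_P(1)$. Here and below, remainders are in sup norm and are uniform over $\mathcal P_r$.

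The function $\hat Q_0^{[0]}$ is continuous, with endpoint values $0$ and $1$. Hence $\hat Q_0^{[0]}(\hat F_0(x))=x$, that is,
$$
Q_0\circ\hat F_0-Q_0\circ F_0=-(\hat Q_0^{[0]}-Q_0)\circ\hat F_0. \tag{26}
$$
As $q_0$ is Lipschitz and $1/M\le q_0\le M$, (26) and (7) imply
$$
\|\hat F_0-F_0\|_\infty\le M\|\hat Q_0^{[0]}-Q_0\|_\infty,\qquad
\|\hat f_\oplus-f_\oplus\|_\infty\le C\big(\|\hat Q_0^{[1]}-q_0\|_\infty+\|\hat F_0-F_0\|_\infty\big). \tag{27}
$$
Expand the left side of (26), and use (25) on the right side. This gives $\sqrt n(\hat F_0-F_0)=\Xi_n+o_P(1)$.

For $r=1$, the truncation in (7) is inactive with probability tending to one. Since $q_0'$ is uniformly Hölder continuous,
$$
\sqrt n\big(\hat Q_0^{[1]}\circ\hat F_0-q_0\circ F_0\big)=G_n'\circ F_0+(q_0'\circ F_0)\,\Xi_n+o_P(1).
$$
Taking reciprocals multiplies the right side by $-f_\oplus^2$. Because $f_\oplus'=-f_\oplus^3\,(q_0'\circ F_0)$, the result is $\Xi_n'+o_P(1)$. This proves (9). For a fixed law of $Q$, the multivariate central limit theorem and the tightness in (25) give $G_n\Rightarrow G_Q$ in $C^r[0,1]$. Hence $\Xi_n^{(r)}\Rightarrow\Xi_F^{(r)}$.

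For the converse, $m$ is the full cohort size. Pass to a subsequence on which $\sqrt n\rho_m^{\,s-r}$ is bounded away from zero. Take the two populations of Lemma 5, and a point $x_n$ at which their targets differ by $d_n/\sqrt n$, with $|d_n|\ge c$.

Under either population, $\Xi_n^{(r)}(x_n)$ is a normalized sum of independent, centered, uniformly bounded variables. Along a further subsequence it therefore has a centered normal limit, possibly degenerate. If an estimator satisfied (9) uniformly, its normalized errors at $x_n$ would have these two limits. But the estimator has the same law under both populations, so the two error laws are translates of one another by $d_n$. Two centered limits force $d_n\to0$, which is a contradiction. ∎

**Proof of Theorem 2.** The upper bound follows from (24), the bounds on $h$ stated after it, (25) and (27). None of these inequalities uses (8). If fewer than $m_0$ observations are used, then $m$ or $n$ is bounded, and the upper bound is trivial.

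Lemma 5 proves the last assertion of the theorem. By the triangle inequality it also gives the lower bound $c\rho_m^{\,s-r}$ for every $n$.

For the term $n^{-1/2}$, take independent observations within cohorts. Let the cohort distribution function be $x+cg(x)$ with probability $1/2\pm1/(8\sqrt n)$, and $x$ otherwise. The two resulting targets $F_0$ differ by at least a constant times $n^{-1/2}$ in sup norm, and therefore so do their densities. Even if the cohort types are revealed, Pinsker's inequality bounds the total variation distance between the two experiments by $1/2$. Le Cam's two-point inequality completes the proof. ∎

**Proof of the Corollary.** Let $G_n^*=n^{-1/2}\sum_k\epsilon_k(Q_k-Q_0)$. On the grid,
$$
n^{-1/2}\sum_k\epsilon_k(\hat Q_k^{[r]}-\hat Q_0^{[r]})
=G_n^{*(r)}+n^{-1/2}\sum_k\epsilon_k\xi_k-(\hat Q_0^{[r]}-Q_0^{(r)})\,n^{-1/2}\sum_k\epsilon_k .
$$
The second term is uniformly $o_P(1)$ by the argument for (23), and the third by consistency. The process $G_n^*$ also satisfies (25). The proof of (9) therefore applies to $\hat F_0^{[r]*}$, with $G_n+G_n^*$ in place of $G_n$. Subtracting the two expansions,
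$$
\sqrt n(\hat F_0^{[r]*}-\hat F_0^{[r]})=\{-f_\oplus\cdot(G_n^*\circ F_0)\}^{(r)}+o_P(1).
$$
The summands form a bounded Donsker class, as shown in the proof of Theorem 1. For such a class, the process with independent sign multipliers converges conditionally, in probability, to the same Gaussian limit (van der Vaart and Wellner, 1996, Theorem 2.9.6). Here this limit is $\Xi_F^{(r)}$. It is nonzero, because $Q$ is nondegenerate and $\Xi_F(0)=0$. Its sup norm therefore has a continuous distribution function that is strictly increasing on $(0,\infty)$, and the coverage statement follows.

The hazard statement follows from (9) for $r=0$ and $r=1$ by the delta method, since $1-F_0\ge(1-x_0)/M$ on $[0,x_0]$. ∎

**Proof of Theorem 3.** Take $g$ as in Lemma 5 and a small constant $c>0$. Choose $\delta>0$ with $(c^{-1}+\|g'\|_\infty)\sqrt\delta\le e^{-2}$.

Under $P_0$, every cohort consists of $\lfloor m/2\rfloor$ independent consecutive pairs with density $1+\delta g'(x)g'(y)$. If $m$ is odd, one independent uniform observation is added. The marginals are uniform, and $\beta(l)=0$ for $l\ge2$. Let $S_j$ be the $j$th elementary symmetric polynomial in $g'(x_1),\dots,g'(x_m)$. After a uniformly random permutation, the cohort has density
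$$
\sum_{j\le m/2}\delta^j\binom{\lfloor m/2\rfloor}{j}\binom m{2j}^{-1}S_{2j}. \tag{28}
$$

Let $d$ be the odd integer in $\{m+1,m+2\}$, and put $\theta=Z\sqrt{\delta/V}$, where $Z\sim N(0,1)$ and $V\sim\chi_d^2$ are independent. The odd moments of $\theta$ of order at most $m$ vanish. For $2j<d$,
$$
E\theta^{2j}=\delta^j\frac{1\cdot3\cdots(2j-1)}{(d-2)(d-4)\cdots(d-2j)} .
$$
For $2j\le m$, cancelling the even factors in $\binom m{2j}$ shows that this is the coefficient of $S_{2j}$ in (28). Thus (28) equals $E\prod_{i=1}^m\{1+\theta g'(x_i)\}$. The moment formula also gives $E\theta^{d-1}=\delta^{(d-1)/2}$.

Under $P_1$, draw $\tilde\theta=\theta I(|\theta|\le c)$ and sample independently from the density $1+\tilde\theta g'$. Both populations belong to $\mathcal P_1$. The total variation distance between the two laws of a cohort's order statistics is at most
$$
E\big\{(1+|\theta|\,\|g'\|_\infty)^mI(|\theta|>c)\big\}\le(c^{-1}+\|g'\|_\infty)^{d-1}E\theta^{d-1}\le e^{-2m}.
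$$
For $n\le e^m$ cohorts, the distance is at most $1/2$.

The inverse of $x+\tilde\theta g(x)$ at $t$ is
$$
t-\tilde\theta g(t)+\tilde\theta^2g(t)g'(t)+O(|\tilde\theta|^3).
$$
Choose $t$ with $g(t)g'(t)\ne0$. We have $E\tilde\theta=0$, $|\tilde\theta|^3\le c\tilde\theta^2$ and $E\tilde\theta^2\asymp1/m$. For small $c$, the two mean quantile functions therefore differ at $t$ by at least a constant times $1/m$. The same lower bound holds in sup norm for the target distribution functions, and hence for their densities. Le Cam's inequality gives the result. ∎
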